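# Consistency of the Level Set Forecaster: A Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus turns a point predictor into a probabilistic one by pooling training labels whose predictions are close. Their main theorem states that LSF is mean square consistent. We prove the theorem, exactly as published, by a short comparison of volumes. The proof shows that two of the hypotheses are incompatible, so the published statement holds vacuously. Removing either of the two makes it false. We therefore also prove the same conclusion under satisfiable hypotheses. We drop three of the published assumptions and add a weak form of a counting bound that the original proof uses without assuming it. This second proof takes about a page and uses no covering numbers and no external consistency theorem.

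## 1 Introduction

Many of the best forecasting methods, gradient boosted trees among them, return a single number, while applications often call for a distribution. LSF [5] closes this gap for any point predictor. It sorts the training points by predicted value, cuts the sorted list into bins, and reports the empirical distribution of the labels in the relevant bin.

The consistency proof in [5] goes through the theory of random forests. It combines a theorem on truncated least squares estimators, three results from empirical process theory, and a geometric argument about the cells. In this note we give direct arguments, and determine what the theorem does and does not guarantee.

Our contributions are the following:

1. We prove the main theorem of [5], with its hypotheses and conclusion unchanged, in one paragraph (Theorem 1). The proof shows that no point estimator satisfies the hypotheses.

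2. We show that this is not a matter of wording. The statement becomes false if either conflicting hypothesis is removed, or if the geometric one is relaxed in either of two natural ways. The general result from which [5] deduces it is also false as stated (Proposition 2).

3. We give a short proof of a non-vacuous version (Theorem 2), for the same algorithm and bin size and without sample splitting. It rests on a finite-sample inequality (Theorem 3), which we prove from first principles.

Section 2 recalls the algorithm, and Section 3 states the results. Section 4 proves them, with the finite-sample inequality proved in Appendix A. Section 5 discusses earlier work, and Section 6 gives examples and counterexamples.

## 2 Level Set Forecaster

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ and a test pair $(X,Y)$ be IID in $\mathbb R^d\times\mathbb R$, with $n\ge3$. Write
$$m(x)=\mathbb E(Y\mid X=x),\qquad p_y(x)=P(Y\le y\mid X=x).$$
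A point prediction algorithm $\mathcal A$ trained on $\mathcal D$ returns $f:\mathbb R^d\to\mathbb R$. Any further randomness it uses is denoted $\theta$ and is independent of the data. All maps are assumed measurable.

**Forming the partition.** Let $v_1<\dots<v_k$ be the distinct values among $f(X_1),\dots,f(X_n)$. Let $V_j$ be the interval of reals whose nearest value is $v_j$, with ties broken by a fixed rule. Put $b=\lceil(\ln n)^2\rceil$. From left to right, group the $V_j$ into runs, closing a run as soon as it contains $f(X_i)$ for at least $b$ indices $i$. An unfinished last run is joined to its predecessor. The *cells* are the sets $f^{-1}(I)$, where $I$ is the union of a run.

Every $V_j$ contains a training prediction, and every cell contains at least $b$ training points. Hence
$$\text{each run has at most }2b\text{ of the }V_j,\quad\text{and there are at most }n/b\text{ cells.}\tag{1}$$

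**Making inferences.** For $x$ in the cell $R$, the estimate of $p_y(x)$ is
$$\hat\eta_y(x)=\frac{|\{i: X_i\in R,\ Y_i\le y\}|}{|\{i:X_i\in R\}|}.\tag{2}$$

## 3 Main Theorem: Consistency of LSF

We first restate the hypotheses of [5], keeping their labels. Here $B_\varepsilon(x)$ is the open ball of radius $\varepsilon$ about $x$.

**Assumption 1.**

1. *The data.*

   (a) The functions $p_y$ are uniformly equicontinuous, and $m$ is bounded.

   (b) For each $\varepsilon>0$, the probabilities $P(X\in B_\varepsilon(x))$ are bounded away from $0$ over $x$ in the image of $X$.

   (c) For each $\varepsilon>0$ there is a $\delta>0$ such that $|m(x)-m(x')|<\delta$ implies $|p_y(x)-p_y(x')|<\varepsilon$ for all $y\in\mathcal Y$.

2. *The point estimator.*

   (a) $P(k>Cn)\to1$ for some constant $C>0$.

   (b) For each positive sequence $d_n\to0$, with probability tending to $1$, more than $d_nk$ of the $v_j$ lie strictly on each side of $f(X)$.

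   (c) $(\ln n)^2\max_{1<j<k}\mathrm{Vol}(V_j)\to0$ in probability.

   (d) For some constant $c>0$, and for all $j$, $x\in f^{-1}(V_j)$ and $\varepsilon>0$, a ball of radius $c\varepsilon$ almost surely fits inside $f^{-1}(V_j)\cap B_\varepsilon(x)$.

   (e) $\mathbb E|f(X)-m(X)|^2\to0$.

In [5], Assumption 1c is printed with $\mathcal Y=[0,1]$ and applied with $\mathcal Y=\mathbb R$. We allow either choice.

**Theorem 1** ([5, Theorem 1]). *Under Assumption 1, LSF satisfies*
$$\sup_{y\in\mathbb R}\ \mathbb E|\hat\eta_y(X)-p_y(X)|^2\to0 .$$

For the non-vacuous version we need to limit how much the partition can adapt to the sample. Let $\{(\tilde X_i,\tilde Y_i)\}_{i=1}^n$ be an independent copy of $\mathcal D$. For $\sigma\in\{\pm1\}^n$, let $\mathcal D^\sigma$ be $\mathcal D$ with its $i$th pair replaced by $(\tilde X_i,\tilde Y_i)$ whenever $\sigma_i=-1$. Running the whole procedure on $\mathcal D^\sigma$, with $\theta$ fixed, partitions the $2n$ points $X_1,\tilde X_1,\dots,X_n,\tilde X_n$. Let $\Delta_n$ be the number of distinct partitions of these points obtained as $\sigma$ varies.

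**Assumption G** (subexponential growth). $\mathbb E\ln\Delta_n=o(n)$.

**Theorem 2.** *Under Assumptions 1c, 2a, 2b, 2c, 2e and G, LSF satisfies*
$$\sup_{y\in\mathcal Y}\ \mathbb E|\hat\eta_y(X)-p_y(X)|^2\to0 .$$

**Remark 1.** Theorem 2 does not need Assumptions 1a, 1b or 2d. Assumption G is not among the published hypotheses, but the original proof relies on a stronger bound (Section 4.1). It cannot be omitted, by Proposition 2. Nor can $o(n)$ be relaxed to $O(n)$, since every algorithm has $\Delta_n\le2^n$.

## 4 Method of Proof: Count Cells, Then Count Partitions

### 4.1 Problem Setup and Existing Results

A *partitioning algorithm* maps $(\mathcal D,\theta)$ to a finite partition of $\mathbb R^d$. The estimator (2), taken to be $0$ on cells without training points, and the number $\Delta_n$ make sense for any such algorithm. Given $(\mathcal D,\theta,X)$, draw $X'$ from the law of the features conditioned on the cell of $X$. Then $(\mathcal D,\theta,X')$ and $(\mathcal D,\theta,X)$ have the same distribution.

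In [5], Theorem 1 is deduced from a statement about general partitioning algorithms, [5, Theorem 4]. Its estimation error is handled in [5, Appendix B.2.2] by an inequality taken from [9]. That inequality uses the fact that axis-parallel trees with $t$ leaves partition $N$ points in at most $(dN)^t$ ways. The cells of LSF need not obey this count. When they do, (1) gives
$$\ln\Delta_n\le (n/b)\ln(2dn)=o(n),$$
and Theorem 2 applies.

### 4.2 The Theorem as Published

*Proof.* (Theorem 1) Choose a training point $x_j$ with $f(x_j)=v_j$ for each $j$, and let $\rho=\max_j\|x_j\|$. By Assumption 2d, each of the $k$ disjoint sets $f^{-1}(V_j)$ contains a ball of radius $c\varepsilon$ lying in $B_\varepsilon(x_j)\subset B_{\rho+\varepsilon}(0)$. Comparing volumes,
$$k\,(c\varepsilon)^d\le(\rho+\varepsilon)^d.\tag{3}$$
Letting $\varepsilon\to\infty$ through the integers gives $k\le c^{-d}$ almost surely. So $P(k>Cn)=0$ for all large $n$, contrary to Assumption 2a. Assumption 1 is therefore never satisfied, and the theorem follows. $\square$

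**Remark 2.** Restricting 2d to $\varepsilon\le\varepsilon_0$, for a fixed $\varepsilon_0$, does not remove the conflict. By 1b the image of $X$ is bounded, since otherwise it would contain the centers of infinitely many disjoint unit balls with probabilities bounded below. So (3) with $\varepsilon=\varepsilon_0$ again bounds $k$ by a constant.

We have read the constant $c$ as independent of $n$, which is how it is used in [5, Appendix B.2.1]. If $c$ may depend on $n$, the statement is false (Proposition 2).

### 4.3 Consistency of Partition Estimators

Theorem 2 follows from an inequality that holds for every distribution and every shape of cell.

**Theorem 3.** *If a partitioning algorithm always returns at most $t$ cells, then for every $y\in\mathbb R$,*
$$\mathbb E|\hat\eta_y(X)-p_y(X)|^2\le\frac12\,\mathbb E|p_y(X)-p_y(X')|^2+\sqrt{\frac{8\,(t\ln4+\mathbb E\ln\Delta_n)}{n}}.\tag{4}$$

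*Proof.* (Theorem 2) By (1) we may take $t=n/b=o(n)$. The square root in (4) does not involve $y$, and it tends to $0$ by Assumption G.

For the other term, let $f^{-1}(I)$ be the cell of $X$. Apply Assumptions 2a and 2b with $d_n=2b/(Cn)$. With probability tending to $1$, more than $2b$ of the $v_j$ lie on each side of $f(X)$. On this event, by (1), the run forming $I$ includes neither $V_1$ nor $V_k$, so
$$\mathrm{Vol}(I)\le2b\max_{1<j<k}\mathrm{Vol}(V_j).$$
Thus $\mathrm{Vol}(I)\to0$ in probability, by 2c. Both $f(X)$ and $f(X')$ lie in $I$, and 2e applies to $X'$ as well as to $X$. Therefore
$$|m(X)-m(X')|\le|m(X)-f(X)|+\mathrm{Vol}(I)+|f(X')-m(X')|\to0$$
in probability. For any $\varepsilon>0$, with $\delta$ as in 1c,
$$\sup_{y\in\mathcal Y}\mathbb E|p_y(X)-p_y(X')|^2\le\varepsilon^2+P(|m(X)-m(X')|\ge\delta)\to\varepsilon^2 .$$
Since $\varepsilon$ is arbitrary, the result follows. $\square$

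Theorem 3 is proved in Appendix A.

## 5 Related Work

LSF and Theorem 1 are due to Hasson, Wang, Januschowski and Gasthaus [5]. They adapt the random forest analysis of Scornet, Biau and Vert [9], which rests on [4]. We know of no other proof of Theorem 1, and of no earlier mention of the conflict between 2a and 2d. Our treatment of the first term in (4) follows the idea in [5] of passing from $f$ to $m$ to $p_y$. Using convergence in probability in place of conditional variances removes the need for $m$ to be bounded.

Lugosi and Nobel [6] and Nobel [8] showed that data-dependent histograms are consistent when the cells shrink, their number is sublinear, and the family of partitions grows subexponentially; see also [4, Chapter 13]. Assumption G and Theorem 3 are variants of their condition and results, and we claim no novelty for the principle. The second sample goes back to Vapnik and Chervonenkis [11], and the maximal inequality reproved in Appendix A is known as Massart's lemma [7]. Counting only what the algorithm outputs on the swapped samples follows Steinke and Zakynthinou [10].

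The closest recent result is by Futami and Fujisawa [2]. They bound binned calibration errors of binary classifiers when the training data are reused. Their bounds have the same shape as the square root in (4), with a conditional mutual information in place of $\mathbb E\ln\Delta_n$. They also discuss the risk of overfitting from such reuse, which is the effect behind our counterexamples. Gupta and Ramdas [3] analyze binning for a fixed predictor when one sample determines both the bins and the bin averages.

## 6 Examples

The proofs above do not depend on this section. Section 6.1 shows that the hypotheses of Theorem 2 can be met, and Section 6.2 shows why Theorem 1 needs the repair.

### 6.1 Estimators with Subexponential Growth

**Proposition 1.** *LSF satisfies Assumption G in each of these cases:*

1. *$f$ is trained on a separate, independent sample, regarded as part of $\theta$.*
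2. *$f$ is a sum of axis-parallel regression trees with at most $L=L_n$ leaves in total, where $L_n\ln n=o(n)$. The trees may be fitted to $\mathcal D$ in any way, for example by XGBoost [1].*

*Proof.* Let $O_n$ be the number of orderings, with ties, that the models trained on the sets $\mathcal D^\sigma$ induce on the $2n$ points. An LSF partition cuts such an ordering in fewer than $n/b$ places, so $\Delta_n\le O_n(2n)^{n/b}$. Since $(n/b)\ln(2n)=o(n)$, it suffices to bound $O_n$. In case 1, $O_n=1$.

In case 2, $f=\sum_{l=1}^Lw_l\mathbf 1_{A_l}$ for boxes $A_l$. A box can meet the $2n$ points in at most $(2n+1)^{2d}$ ways. Once these intersections are fixed, the ordering is determined by the signs of $M=\binom{2n}2$ linear forms in $w\in\mathbb R^L$.

Let $F(M,L)$ be the largest possible number of such sign vectors in $\{-,0,+\}^M$. An added nonzero form can split a sign class only if its kernel meets that class, and it splits it into at most three. So $F(M,L)\le F(M-1,L)+2F(M-1,L-1)$, with $F(0,L)=F(M,0)=1$. Induction gives $F(M,L)\le(2M+1)^L$. Hence $\ln O_n\le(2d+2)L\ln(2n+1)=o(n)$. $\square$

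For an instance of all the hypotheses of Theorem 2, let $X$ be uniform on $[0,1]$ and let $Y-X$ be an independent standard normal. Take $f(x)=x+\frac1n\sum_i(Y_i-X_i)$. Then 1c holds with $\mathcal Y=\mathbb R$, because the normal distribution function is Lipschitz. We have $k=n$ almost surely, and the rank of $f(X)$ is uniform, which gives 2a and 2b. The largest gap between consecutive $X_i$ is $O_P(\ln n/n)$, which gives 2c. Finally, the error in 2e is $1/n$, and $O_n=1$ gives G.

### 6.2 Counterexamples

**Proposition 2.** *Theorem 1 becomes false if Assumption 1 is changed in any one of these ways:*

1. *2d is required only for $\varepsilon\le\operatorname{diam}f^{-1}(V_j)$, or is removed;*
2. *the constant $c$ in 2d may depend on $n$;*
3. *2a is removed.*

*Moreover, [5, Theorem 4] is false as stated.*

*Proof.* Throughout, $X$ is uniform on a unit segment, and $Y$ is uniform on $[-1,1]$ and independent of $X$. Then $m=0$, each $p_y$ is constant, and 1a–1c hold with $\mathcal Y=\mathbb R$. In each case we show that $\hat\eta_0(X)\in\{0,1\}$ with probability tending to $1$. Since $p_0=1/2$, the mean square error at $y=0$ then tends to $1/4$.

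*Case 1.* Let $d=1$ and $f(x)=Y_{i(x)}/n$, where $X_{i(x)}$ is the training point nearest to $x$. Almost surely $k=n$, so 2a holds. Since $|f|\le1/n$, so do 2c and 2e. The index $i(X)$ is uniform on $\{1,\dots,n\}$ and independent of the labels. So $f(X)$ has uniform rank among the $v_j$, which gives 2b. Each $f^{-1}(V_j)$ is an interval, so 2d holds with $c=1/2$ for all $\varepsilon$ up to its length.

The bins consist of at most $2b$ consecutive order statistics of the labels. At most one bin has labels of both signs, and $X$ falls in its cell with probability at most $2b/n$. On every other cell, $\hat\eta_0\in\{0,1\}$.

*A construction for the other two cases.* Let $d=3$, and place the segment on a line $\Lambda$ through the origin. Divide $\mathbb R^3\setminus\Lambda$ into $N\ge3$ congruent half-open wedges around $\Lambda$. Suppose that $f$ is constant on each wedge, and that every value it takes on $\Lambda$ is also taken on some wedge.

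Then every $x$ lies in the closure of an open wedge $K$ on which $f=f(x)$. Since $K$ is an open convex cone, $x+K\subset K$. By scaling, $K\cap B_\varepsilon(0)$ contains a ball of radius $c_N\varepsilon$, where $c_N>0$ depends only on $N$. Translating this ball by $x$ shows that 2d holds for all $\varepsilon>0$ with $c=c_N$.

*Case 2.* Define $f$ on $\Lambda$ as in Case 1. Take $N=n$, and put $f=Y_i/n$ on the $i$th wedge. The predictions at the training and test points are unchanged, and 2d holds with $c=c_n$.

*Case 3.* Take $N=3$, with values $-1/n$, $0$, $1/n$ on the wedges. Put $f(X_i)=-1/n$ if $Y_i\le0$, put $f(X_i)=1/n$ if $Y_i>1/2$, and put $f=0$ elsewhere on $\Lambda$. Then 2d holds with the fixed constant $c_3$. Also $f(X)=0$ almost surely, which gives 2e.

With probability tending to $1$, each of the three values is taken by at least $b$ training points. On that event there are three cells, $f(X)=v_2$, and $\mathrm{Vol}(V_2)=1/n$. This gives 2b and 2c. All labels in the cell of $X$ are then positive, so $\hat\eta_0(X)=0$.

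Finally, without subsampling, [5, Theorem 4] asserts the consistency of (2) for any partitioning algorithm under four conditions:

- Assumptions 1a and 1b hold.
- The cells have the ball property of 2d.
- The first term in (4) tends to $0$ uniformly in $y$.
- The number of cells $t_n$ satisfies $t_n\ln n/n\to0$ in probability.

Case 3 meets all four, since that term is $0$ and $t_n\le3$. $\square$

## A Proof of Theorem 3

Fix $y$ and drop it from the notation. Put $Z=\mathbf 1_{Y\le y}$ and $U=(X,Z)$, and define $U_i$ and $\tilde U_i$ likewise. Let $Q$ be the law of $U$ and $Q_n$ the empirical law of $U_1,\dots,U_n$. We write $Qg$ for the integral of $g$ with $(\mathcal D,\theta)$ held fixed.

### A.1 Splitting the error

On each cell $R$, let $\bar p$ equal $P(Y\le y\mid X\in R)$, or $0$ if $R$ has probability zero. This is the average of $p$ over the cell, and $\hat\eta$ is constant on cells. So
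$$Q(\hat\eta-p)^2=Q(\bar p-p)^2+Q(\hat\eta-\bar p)^2 .$$
The first term is the mean variance of $p$ within a cell. A variance is half the mean square difference of two independent copies, so this term has expectation $\frac12\mathbb E|p(X)-p(X')|^2$.

For the second term, consider
$$g(x,z)=(\hat\eta(x)-\bar p(x))\,(\hat\eta(x)-z).$$
On each cell, $z$ has mean $\bar p$ under $Q$ and mean $\hat\eta$ under $Q_n$. Hence $Qg=Q(\hat\eta-\bar p)^2$ and $Q_ng=0$. Moreover $|g|\le1$, and $g$ is constant on each set $A=R\times\{z\}$, where $R$ is a cell and $z\in\{0,1\}$. Therefore
$$Q(\hat\eta-\bar p)^2=(Q-Q_n)g\le\sum_A|Q(A)-Q_n(A)|=(Q-Q_n)s,$$
where $s=1$ on $A$ if $Q(A)\ge Q_n(A)$, and $s=-1$ on $A$ otherwise.

### A.2 Counting sign patterns

Let $s_\sigma$ be the function $s$ built from $(\mathcal D^\sigma,\theta)$, and put
$$a(\sigma)=\big(s_\sigma(\tilde U_i)-s_\sigma(U_i)\big)_{i=1}^n\in[-2,2]^n.$$
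For every fixed $\sigma$,
$$n\,\mathbb E(Q-Q_n)s=\mathbb E\langle\sigma,a(\sigma)\rangle.\tag{5}$$
For $\sigma=(1,\dots,1)$ this holds because the $\tilde U_i$ have law $Q$ and are independent of $s$. The general case follows by exchanging $(X_i,Y_i)$ with $(\tilde X_i,\tilde Y_i)$ wherever $\sigma_i=-1$, which preserves the joint law.

Now fix both samples and $\theta$. The vector $a(\sigma)$ is determined by the induced partition of the $2n$ points, together with two signs for each of its at most $t$ blocks. So the set $S=\{a(\sigma):\sigma\in\{\pm1\}^n\}$ has at most $4^t\Delta_n$ elements. For uniformly random $\sigma$ and any $\lambda>0$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give
$$\mathbb E_\sigma\langle\sigma,a(\sigma)\rangle\le\frac1\lambda\ln\sum_{a\in S}\mathbb E_\sigma e^{\lambda\langle\sigma,a\rangle}\le\frac{\ln(4^t\Delta_n)}{\lambda}+2n\lambda .$$
The minimum over $\lambda$ is $\sqrt{8n\ln(4^t\Delta_n)}$. Averaging (5) over $\sigma$ and using the concavity of the square root, we obtain
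$$\mathbb E(Q-Q_n)s\le\sqrt{\frac{8\,(t\ln4+\mathbb E\ln\Delta_n)}{n}} .$$
Together with Section A.1, this proves (4). $\square$
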